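# Exact existence and uniqueness regions by recurrence relations for a Fredholm equation with nonnegative data

Claude

*Autonomous unpublished manuscript*

## Abstract

The equation $x(s)=f(s)+\lambda\int_0^1\frac{s}{s+t}|x(t)|^{2+p}\,dt$ is used to test semilocal convergence theorems for the Super-Halley method under a Hölder condition. Such theorems estimate the existence and uniqueness regions of one solution. Here the exact regions about $f$ are obtained by finding all the solutions. Let $\lambda>0$, let $f\ge 0$ be continuous and not identically zero, and assume either that $p\in(0,1]$, or that $p>0$ and $f$ is nondecreasing. Then there are exactly two solutions below a critical value of $\lambda$, one at this value and none above it. Recurrence relations produce a convex real function whose zeros are the distances from $f$ to the solutions. Below the critical value they also produce starting points from which the Super-Halley method converges to either solution. For one decreasing positive $f$, the number of solutions is shown to tend to infinity with $p$. The bound of two nonnegative solutions is extended to a class of nondecreasing kernels that are log-concave in $\log(s/t)$, with monotone strictly convex nonlinearities.

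## 1. Introduction

A semilocal convergence theorem for an equation

$$F(x)=0 \tag{1}$$

in a Banach space usually provides two balls centred at the starting point. The first contains a solution, and the second contains no other. The radii come from majorizing sequences or from recurrence relations, and competing theorems are often compared by computing them for a test equation. Both techniques replace the operator by a few bounds on norms, so such a comparison does not show how far the radii are from their true values.

The Super-Halley method for (1) is

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n+\tfrac12L_F(x_n)\big(I-L_F(x_n)\big)^{-1}(y_n-x_n), \tag{2}$$

where $L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$. Its semilocal convergence was studied by Ezquerro and Hernández [7] and by Gutiérrez and Hernández [9]. Prashanth and Gupta [12] treated a Hölder continuous $F''$ by recurrence relations. Weaker continuity conditions were later considered in [13] and, for local convergence of a related method, in [3]. The Hölder condition is motivated in [12] by the following equation, attributed there to Davis [6].

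**Example.** Let $X=C[0,1]$ with the sup-norm, $f\in X$ and $p\in(0,1]$, and put

$$F(x)(s)=x(s)-f(s)-\lambda\int_0^1\frac{s}{s+t}\,|x(t)|^{2+p}\,dt. \tag{3}$$

We have inserted the modulus so that $F$ is defined on all of $X$. If $f\ge0$ and $\lambda>0$, the zeros of (3) are exactly the nonnegative solutions of the equation written without it. For $f=1$, $\lambda=1/4$, $p=1/5$ and $x_0=f$, the smallest existence radius reported in [12] is $0.377703$ and the largest uniqueness radius is $1.175$.

We ask what the true radii are, and hence how many zeros (3) has. We have not found this question in the literature. For convex positive problems with a priori bounds, the fixed point index gives *at least* two solutions below a critical parameter (Amann [1]), but it gives no upper bound. Ambrosetti and Prodi [2] obtained an exact count for a convex elliptic problem, which Berger and Podolak [5] reduced to one real equation. They require the derivative of the nonlinearity to stay below the second eigenvalue, and this fails for a superlinear power. Laetsch [10] proved that an autonomous two-point boundary value problem with a positive convex nonlinearity has at most two positive solutions. His proof integrates the differential equation, and no such integration is available for (3). For a different nonlocal problem, a fractional equation with a pure power on an interval, Fall and Weth [8] proved uniqueness of the positive solution.

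We determine all the zeros of (3) for every $p\in(0,1]$, every $\lambda>0$ and every nonzero $f\ge0$. If $f$ is also nondecreasing, the result holds for every $p>0$. As in [5], the problem is reduced to one real equation. The new step is to remove from the kernel a rank one part for which the remainder is nonnegative and its linearization has spectral radius less than one at *every* solution, however large.

The paper has the following plan. Section 2 contains the spectral estimates and Section 3 the recurrence relations. In Section 4 the solutions are counted and approximated. Section 5 shows that the restrictions on $p$ and $f$ cannot both be dropped, and treats other kernels. Numerical examples are given in Section 6 and conclusions in Section 7.

## 2. Preliminary results

Throughout, $q=2+p>2$, $\lambda>0$, and $f\in X$ is nonnegative and not identically zero. Inequalities between functions are pointwise. A *solution* means a zero of (3). In Sections 3 and 4 we assume at least one of the conditions

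$$\text{(H1)}\quad p\in(0,1],\qquad\qquad \text{(H2)}\quad f\text{ is nondecreasing}.$$

Define

$$Ah(s)=\int_0^1\frac{s}{s+t}h(t)\,dt,\qquad \ell(h)=Ah(1)=\int_0^1\frac{h(t)}{1+t}\,dt .$$

The kernel increases with $s$. Hence $|Ah(s)-Ah(s')|\le\|h\|\,|m(s)-m(s')|$, where $m(s)=A1(s)=s\log(1+1/s)$, and so $A$ is compact on $X$. For $h\ge0$, the function $Ah$ is nondecreasing and

$$\|Ah\|=\ell(h). \tag{4}$$

Let $a(s)=2s/(1+s)$ and $b(s)=1-a(s)=(1-s)/(1+s)$. For all $s,t>0$,

$$\frac{s}{s+t}=\frac{a(s)}{1+t}+b(s)b(t)\frac{s}{s+t}. \tag{5}$$

Therefore

$$Ah=\ell(h)\,a+Bh,\qquad\text{where } Bh=b\,A(bh). \tag{6}$$

The operator $B$ is compact, and $0\le Bh\le \ell(bh)\,b\le\ell(h)\,b$ for $h\ge0$.

If $x$ is a solution and $\rho=\|x-f\|$, then (4) and (6) give $\rho=\lambda\ell(x^q)$ and $x\ge f+\rho a$. Thus $\lambda\ell((f+\rho a)^q)\le\rho$. Every $\rho\ge0$ that satisfies this last inequality obeys

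$$\lambda\ell(f^q)\le\rho\le\big(\lambda\ell(a^q)\big)^{-1/(q-1)}. \tag{7}$$

For $x\ge0$, put $T_x\varphi=\lambda qB(x^{q-1}\varphi)$, and let $r(x)$ be the spectral radius of $T_x$ on $X$.

**Lemma 1.** *For $V\in X$ with $V\ge0$, let $S_V$ be the operator on $L^2(0,1)$ with kernel $\sqrt{V(s)V(t)}\,\sqrt{st}/(s+t)$.*

(i) *$S_V$ is a positive semidefinite Hilbert–Schmidt operator. It has the same nonzero eigenvalues, with the same algebraic multiplicities, as $\varphi\mapsto A(V\varphi)$ on $X$.*

(ii) *If $V>0$, these eigenvalues form an infinite sequence $\mu_1(V)>\mu_2(V)>\cdots>0$. Each is simple and depends continuously on $V$. A real eigenfunction of $\varphi\mapsto A(V\varphi)$ for $\mu_n(V)$ has constant sign if and only if $n=1$.*

*Proof.* (i) The kernel is bounded and symmetric. It is positive semidefinite because $1/(s+t)=\int_0^\infty e^{-sz}e^{-tz}dz$.

Since $s/(s+t)\le\frac12\sqrt{s/t}$, the range of $A$ lies in $X_0=\{\varphi\in X:\varphi(s)=O(\sqrt s)\}$. So do all generalized eigenfunctions for nonzero eigenvalues. Define $P:X_0\to L^2$ and $Q:L^2\to X_0$ by

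$$P\varphi(t)=\sqrt{V(t)/t}\;\varphi(t),\qquad Q\psi(s)=\int_0^1\frac{s\sqrt{tV(t)}}{s+t}\psi(t)\,dt .$$

Then $QP\varphi=A(V\varphi)$ and $PQ=S_V$, which proves (i).

(ii) We use the classical argument for totally positive kernels (see [11]). By Jentzsch's theorem, a compact self-adjoint integral operator with an almost everywhere positive kernel has a positive simple largest eigenvalue, with a positive eigenfunction.

Cauchy's formula gives $\det[1/(s_i+t_j)]>0$ for $0<s_1<\dots<s_n$ and $0<t_1<\dots<t_n$. So the $n$th exterior power of $S_V$ has a positive kernel on the simplex $s_1<\dots<s_n$. Its largest eigenvalue $\mu_1\cdots\mu_n$ is therefore positive and simple, which gives $\mu_n>0$ and $\mu_n>\mu_{n+1}$. The first eigenfunction of $S_V$ is positive, the others are orthogonal to it, and $P$ preserves signs. Continuity follows from the min-max principle. ∎

**Lemma 2.** *If (H1) holds, then $r(x)<0.95$ for every solution $x$.*

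*Proof.* Let $w(t)=t+\frac12$, $q'=q/(q-1)\in[\frac32,2)$ and $J=\int_0^1x^q/w$. By the Cauchy–Schwarz inequality,

$$\frac49=\Big(\int_0^1\sqrt s\,ds\Big)^2\le w(t)\int_0^1\frac{s}{s+t}\,ds .$$

Integrating $x\ge\lambda Ax^q$ and using Hölder's inequality, we get

$$\frac49\lambda J\le\int_0^1x\le J^{1/q}\Big(\int_0^1w^{1/(q-1)}\Big)^{1/q'}\le J^{1/q}.$$

The last step is Jensen's inequality, since $\int_0^1w=1$ and $q>2$. Hence $V=\lambda qx^{q-1}$ has norm $\lambda qJ^{1/q'}\le27/4$ in $L^{q'}(dt/w)$. The measure $dt/w$ has mass $\log3>1$, and $0\le\frac23-\frac1{q'}\le\frac16$. It follows that

$$N:=\Big(\int_0^1\frac{V^{3/2}}{w}\Big)^{2/3}\le\frac{27}{4}(\log3)^{1/6}. \tag{8}$$

The operator $T_x\varphi=bA(bV\varphi)$ has the same nonzero eigenvalues as $\varphi\mapsto A(b^2V\varphi)$. By Lemma 1, $r(x)$ is at most the Hilbert–Schmidt norm of $S_{b^2V}$. Hölder's inequality with exponents $3/2$ and $3$ gives

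$$r(x)^2\le\int_0^1\!\!\int_0^1(b^2V)(s)\,(b^2V)(t)\frac{st}{(s+t)^2}\,ds\,dt\le N^2D^{1/3},$$

where

$$D=\int_0^1\!\!\int_0^1(w^2b^6)(s)\,(w^2b^6)(t)\frac{s^3t^3}{(s+t)^6}\,ds\,dt .$$

On $[0,1]$ we have $w(t)\le\frac12e^{2t}$ and $b(t)\le e^{-2t}$, so $w^2b^6\le\frac14e^{-8t}$. Insert this bound, extend the integral to the whole quadrant, and put $s=zu$, $t=z(1-u)$. Then

$$D\le\frac1{16}\int_0^\infty ze^{-8z}dz\int_0^1u^3(1-u)^3du=\frac1{16\cdot64\cdot140}=\frac1{35\cdot4^6}.$$

With (8), this gives $r(x)^6\le(27/16)^6(\log3)/35<0.73<0.95^6$. ∎

In the next lemma the comparison function is $sv'(s)$, where $v=x-f$. Using a derivative of the solution for this purpose is a familiar device; see [8] for a nonlocal instance.

**Lemma 3.** *If (H2) holds, then $r(x)\le1/(2\log2)<0.73$ for every solution $x$.*

*Proof.* Let $h=x^q$, $v=x-f=\lambda Ah$ and

$$\varphi(s)=sv'(s)=\lambda\int_0^1\frac{st}{(s+t)^2}h(t)\,dt .$$

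Then $\varphi\in X$ and $0\le\varphi\le v$. For $0<\theta<1$, put $v_\theta(s)=v(\theta s)$. A change of variable and (5) give

$$v_\theta(s)=\lambda\theta\int_0^{1/\theta}\frac{s}{s+t}h(\theta t)\,dt=v(\theta)a(s)+\lambda\theta\int_0^{1/\theta}b(s)b(t)\frac{s}{s+t}h(\theta t)\,dt .$$

Now $b(t)<0$ for $t>1$, and (H2) gives $h(\theta t)\le(f(t)+v_\theta(t))^q$ for $t\le1$. Hence

$$v_\theta\le v(\theta)a+\lambda\theta B(f+v_\theta)^q. \tag{9}$$

Subtract (9) from $v=v(1)a+\lambda B(f+v)^q$, divide by $1-\theta$, and let $\theta\to1$. Since $(v-v_\theta)/(1-\theta)\to\varphi$ uniformly, we obtain

$$\varphi\ge\varphi(1)a+\lambda Bh+T_x\varphi. \tag{10}$$

Both $h$ and $a$ are nondecreasing. Chebyshev's integral inequality for the measure $dt/(1+t)$ gives

$$\varphi(1)=\frac\lambda2\ell(ah)\ge\frac{\ell(a)}{2\ell(1)}\lambda\ell(h)=\varepsilon v(1),\qquad\varepsilon=1-\frac1{2\log2}.$$

So $\varphi(1)a+\lambda Bh\ge\varepsilon v\ge\varepsilon\varphi$, and (10) yields $T_x\varphi\le(1-\varepsilon)\varphi$.

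We have $A1\le\sqrt s$ and $A(\sqrt t)\le2s$, while (10) gives $\varphi(s)\ge\varphi(1)s$ with $\varphi(1)>0$. Thus $T_x^21\le C\varphi$ for some $C$. As $T_x$ is a positive operator,

$$\|T_x^{n+2}\|=\|T_x^{n+2}1\|\le C(1-\varepsilon)^n\|\varphi\| ,$$

and so $r(x)\le 1-\varepsilon$. ∎

## 3. Recurrence relations

Assume (H1) or (H2). By (6), a function $x=f+v$ is a solution if and only if, for some $\rho\ge0$,

$$v=\rho a+\lambda B|f+v|^q \tag{11}$$

and $\lambda\ell(|f+v|^q)=\rho$. Every $v$ satisfying (11) is nonnegative. For $\rho\ge0$ and $n\ge0$, define

$$v_0(\rho)=\rho a,\qquad v_{n+1}(\rho)=\rho a+\lambda B\big(f+v_n(\rho)\big)^q,\qquad\Theta_n(\rho)=\lambda\ell\big((f+v_n(\rho))^q\big)-\rho. \tag{12}$$

The dependence on $\lambda$ is displayed only when needed. Since $B$ is positive and $y\mapsto y^q$ is increasing and strictly convex on $[0,\infty)$, induction gives the following properties.

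(I) $v_n(\rho)$ is continuous in $(\rho,\lambda)$, nondecreasing in $n$ and $\lambda$, and convex in $\rho$.

(II) $v_n(\rho')-v_n(\rho)\ge(\rho'-\rho)a$ for $\rho'\ge\rho$.

(III) $\Theta_n$ is strictly convex, $\Theta_n\le\Theta_{n+1}$, $\Theta_n(0)>0$, and $\Theta_n(\rho)\to\infty$ as $\rho\to\infty$.

Put

$$\Theta=\lim_{n\to\infty}\Theta_n\in(-\infty,\infty],\qquad I_\lambda=\{\rho\ge0:\Theta(\rho)\le0\}=\bigcap_n\{\rho\ge0:\Theta_n(\rho)\le0\}.$$

By (III), $I_\lambda$ is empty or is a compact interval in $(0,\infty)$, possibly a single point.

**Lemma 4.**

(i) *If $v$ satisfies (11) and $r(f+v)<1$, then $0\le v-v_n(\rho)\le T_{f+v}^nv$. In particular, $v_n(\rho)\to v$ in $X$.*

(ii) *If $\rho\in I_\lambda$, then $v_n(\rho)$ converges in $X$ to a function $v(\rho)$ which satisfies (11), and $r(f+v(\rho))<0.95$.*

(iii) *The map $x\mapsto\|x-f\|$ is a bijection from the solutions onto the zeros of $\Theta$. Its inverse is $\rho\mapsto f+v(\rho)$.*

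*Proof.* (i) We have $v\ge v_0$, and so $v\ge v_n$ by induction. Convexity gives

$$v-v_{n+1}=\lambda B\big[(f+v)^q-(f+v_n)^q\big]\le T_{f+v}(v-v_n).$$

Iterating this inequality proves (i).

(ii) Since $\Theta_n(\rho)\le0$, we have $v_{n+1}\le\rho a+\lambda\ell((f+v_n)^q)\,b\le\rho$. The sequence is monotone and bounded, and $B$ is compact. Hence it converges in $X$, and its limit satisfies (11). By (6), the function $x=f+v(\rho)$ satisfies

$$x=\tilde f+\lambda Ax^q,\qquad\text{where }\tilde f=f-\Theta(\rho)a\ge f. \tag{13}$$

If $f$ is nondecreasing, so is $\tilde f$. Lemma 2 or Lemma 3, applied with $\tilde f$ in place of $f$, gives $r(x)<0.95$.

(iii) Let $x$ be a solution and $\rho=\|x-f\|=\lambda\ell(x^q)$. Then $x-f$ satisfies (11), and $r(x)<1$ by Lemma 2 or Lemma 3. By (i), $v_n(\rho)\to x-f$. Thus $\rho$ determines $x$, and $\Theta(\rho)=0$. Conversely, if $\Theta(\rho)=0$, then (13) and (4) show that $f+v(\rho)$ is a solution at distance $\rho$ from $f$. ∎

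**Lemma 5.** *The function $\Theta$ is strictly convex on $I_\lambda$. As a function of $(\rho,\lambda)$, it is finite and of class $C^1$ near each point where $\Theta\le0$. If $\Theta(\rho)=0$ and $x=f+v(\rho)$, then $F'(x)$ is invertible if and only if $\Theta'(\rho)\ne0$.*

*Proof.* By (I) and (II), for each $s>0$ the value $v(\rho)(s)$ is convex and strictly increasing in $\rho\in I_\lambda$. This gives the strict convexity.

Let $\rho\in I_\lambda$ and $x=f+v(\rho)$. Since $I-T_x$ is invertible, the implicit function theorem gives a $C^1$ family of functions satisfying (11) for nearby values of $(\rho,\lambda)$. The spectral radius is upper semicontinuous, so $r<1$ along this family near the given point. By Lemma 4(i), the family coincides there with $\lim v_n$. Therefore $\Theta$ is $C^1$ near the point, and

$$\Theta'(\rho)=\lambda q\,\ell(x^{q-1}\psi)-1,\qquad\text{where }\psi=(I-T_x)^{-1}a .$$

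By (6), $F'(x)\varphi=(I-T_x)\varphi-\lambda q\,\ell(x^{q-1}\varphi)\,a$. So every element of the kernel of $F'(x)$ is a multiple of $\psi$, and $F'(x)\psi=-\Theta'(\rho)a$. The Fredholm alternative completes the proof. ∎

## 4. Convergence theorem

We first count the solutions.

**Theorem 1.** *Let $f\in C[0,1]$ be nonnegative and not identically zero. Assume that $p\in(0,1]$, or that $p>0$ and $f$ is nondecreasing. Then there is $\lambda^*\in(0,\infty)$ with the following properties.*

(i) *For $0<\lambda<\lambda^*$, the function $\Theta$ has exactly two zeros $\rho_-<\rho_+$, and (3) has exactly two zeros $x_-$ and $x_+$. They satisfy*

$$\|x_\pm-f\|=\rho_\pm,\qquad x_+-x_-\ge(\rho_+-\rho_-)a,$$

*and both operators $F'(x_\pm)$ are invertible.*

(ii) *For $\lambda=\lambda^*$, there is exactly one solution, and $F'$ is not invertible at it.*

(iii) *For $\lambda>\lambda^*$, there is no solution.*

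*Thus, in case (i), the smallest closed ball about $f$ that contains a solution has radius $\rho_-$. The largest open ball about $f$ that contains only one solution has radius $\rho_+$.*

*Proof.* If $\lambda(\|f\|+1)^q\log2\le1$, induction gives $v_n(1)\le a+b=1$ and $\Theta_n(1)\le0$. So $I_\lambda$ is nonempty for small $\lambda$. Every $\rho\in I_\lambda$ has $\Theta_0(\rho)\le0$ and hence satisfies (7). So $I_\lambda$ is empty for large $\lambda$.

By (I), the sets $I_\lambda$ decrease as $\lambda$ increases, and $\{(\rho,\lambda):\Theta\le0\}$ is closed in $[0,\infty)\times(0,\infty)$. Together with (7), this shows that $\{\lambda:I_\lambda\ne\emptyset\}=(0,\lambda^*]$ for some finite $\lambda^*$. Statement (iii) follows from Lemma 4(iii).

Let $\lambda<\lambda^*$ and take $\rho\in I_{\lambda^*}$. By (I),

$$\Theta(\rho,\lambda)+\rho\le\frac{\lambda}{\lambda^*}\big(\Theta(\rho,\lambda^*)+\rho\big)<\rho ,$$

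so $\Theta(\rho,\lambda)<0$. By Lemma 5, $\Theta$ is continuous near the end points of $I_\lambda$, and hence vanishes at them. Therefore $I_\lambda=[\rho_-,\rho_+]$ with $\rho_-<\rho_+$. Strict convexity gives $\Theta<0$ between these points and $\Theta'(\rho_-)<0<\Theta'(\rho_+)$. Now (i) follows from Lemma 4(iii), Lemma 5 and (II).

Let $\lambda=\lambda^*$. A negative value of $\Theta$ would persist for slightly larger $\lambda$ by Lemma 5, which is impossible. So $\Theta=0$ on $I_{\lambda^*}$, and by strict convexity this interval is a single point. That point minimizes $\Theta$, so $\Theta'=0$ there. Lemmas 4 and 5 give (ii). ∎

The recurrence relations also locate both solutions without an initial guess.

**Theorem 2.** *Under the assumptions of Theorem 1, let $0<\lambda<\lambda^*$. Then each $\Theta_n$ has exactly two zeros $\rho_n^-<\rho_n^+$. The sequence $\rho_n^-$ is nondecreasing and the sequence $\rho_n^+$ is nonincreasing. With $z_n^\pm=f+v_{n+1}(\rho_n^\pm)$, there is a constant $C=C(f,p,\lambda)$ such that*

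$$|\rho_n^\pm-\rho_\pm|+\|z_n^\pm-x_\pm\|\le C\,(0.95)^n. \tag{14}$$

*For all sufficiently large $n$, the method (2) started at $z_n^\pm$ is well defined and converges to $x_\pm$ with Q-order at least $2+\min\{p,1\}$.*

*Proof.* Fix $\bar\rho\in(\rho_-,\rho_+)$ and let $\delta=-\Theta(\bar\rho)>0$. Then $\Theta_n(\bar\rho)\le-\delta$. By (III), $\Theta_n$ has exactly two zeros, and

$$\rho_n^-\le\rho_{n+1}^-\le\rho_-<\rho_+\le\rho_{n+1}^+\le\rho_n^+ .$$

Fix one of the two signs. By Lemma 4(i) and (ii),

$$0\le\varepsilon_n:=-\Theta_n(\rho_\pm)=\lambda\ell\big(x_\pm^q-(f+v_n(\rho_\pm))^q\big)=O(0.95^n).$$

The point $\rho_\pm$ lies between $\bar\rho$ and $\rho_n^\pm$. The convexity of $\Theta_n$ therefore gives

$$|\rho_n^\pm-\rho_\pm|\le\varepsilon_n\,|\rho_0^\pm-\bar\rho|/\delta .$$

Since $\Theta_n(\rho_n^\pm)=0$, we have $z_n^\pm=f+\lambda A(f+v_n(\rho_n^\pm))^q$. Put $u_n=f+\lambda A(f+v_n(\rho_\pm))^q$. Each of $z_n^\pm-u_n$ and $x_\pm-u_n$ is the image under $A$ of a function of constant sign. By (4),

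$$\|z_n^\pm-u_n\|=|\rho_n^\pm-\rho_\pm+\varepsilon_n|,\qquad\|x_\pm-u_n\|=\varepsilon_n .$$

This proves (14).

The last assertion follows from the usual local argument. Let $\gamma=\min\{p,1\}$. The derivative $F''(x)(\varphi,\psi)=-\lambda q(q-1)A(|x|^p\varphi\psi)$ is $\gamma$-Hölder on bounded sets, and $F'(x)^{-1}$ exists and is bounded near $x_\pm$. Let $x$ be near $x_\pm$, and put $d=x_\pm-x$ and $y=x-F'(x)^{-1}F(x)$. Then $L_F(x)=O(\|d\|)$, and Taylor's formula gives

$$y-x_\pm=\tfrac12F'(x)^{-1}F''(x)(d,d)+O(\|d\|^{2+\gamma}).$$

The correction added to $y$ in (2) equals $-\frac12F'(x)^{-1}F''(x)(d,d)+O(\|d\|^3)$. So the next error is $O(\|d\|^{2+\gamma})$. Hence (2) converges with the stated order from a neighbourhood of $x_\pm$, and by (14) this neighbourhood contains $z_n^\pm$ for large $n$. ∎

## 5. Other exponents and kernels

Theorem 1 is false if both (H1) and (H2) are dropped. Let $\kappa_n=\mu_n(1)$ be the eigenvalues of $A$.

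**Theorem 3.** *Let $0<\bar\lambda<1/\log2$, and let $f(s)=1-\bar\lambda s\log(1+1/s)$, which is positive and decreasing. If $N\ge2$ and $(2+p)\bar\lambda\kappa_N>1$, then (3) with $\lambda=\bar\lambda$ has at least $N+1$ zeros. In particular, their number tends to infinity with $p$.*

*Proof.* For variable $\lambda$, take $f=1-\lambda A1$ and $x=1+u$. The equation becomes

$$u=\lambda A\big(|1+u|^q-1\big). \tag{15}$$

Let $\Sigma\subset\mathbb R\times X$ be the closure of the set of pairs $(\lambda,u)$ that satisfy (15) with $u\ne0$.

We use Rabinowitz's global bifurcation theorem [14]. It concerns equations $u=\lambda Lu+H(\lambda,u)$, where $L$ is compact and linear, and $H$ is completely continuous and $o(\|u\|)$ uniformly for bounded $\lambda$. If $1/\lambda_0$ is an eigenvalue of $L$ of odd algebraic multiplicity, then $(\lambda_0,0)$ lies in the closure of the nontrivial solutions. Its component in that closure is either unbounded or contains a second point with $u=0$. Here $L=qA$. By Lemma 1, the theorem applies at each $\lambda_n=1/(q\kappa_n)$. By the implicit function theorem, the points $(\lambda_n,0)$ are the only points of $\Sigma$ with $u=0$.

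Let $(\lambda,u)\in\Sigma$ with $0<\lambda\le\bar\lambda$. Then $1+u\ge1-\bar\lambda\log2>0$, and (15) reads

$$u=\lambda A(V_uu),\qquad\text{where } V_u=q\int_0^1(1+\tau u)^{q-1}d\tau>0 .$$

So $\lambda\mu_n(V_u)=1$ for exactly one $n$, which we call the *index* of the point. By Lemma 1(ii), the index is locally constant. For $u\ne0$, it equals $1$ exactly when $u$ has constant sign.

Fix $2\le n\le N$, and let $\Sigma_n$ be the set of these points that have index $n$. Bernoulli's inequality and (15) give $u^-\le\lambda qAu^-$, where $u^-=\max\{-u,0\}$. Since $\|A\|=\log2$, a sign change of $u$ requires $\lambda\ge1/(q\log2)$. The number $\lambda_n$ satisfies the same inequality. Hence $\Sigma_n$ is closed, and it is bounded by (7). It contains $(\lambda_n,0)$, because $\lambda_n<\bar\lambda$, and no other point with $u=0$.

If $\Sigma_n$ had no point with $\lambda=\bar\lambda$, it would also be open in $\Sigma$. It would then contain the whole component of $(\lambda_n,0)$, contrary to Rabinowitz's theorem. So at $\bar\lambda$ there are nonzero $u$ of each index $2,\dots,N$, in addition to $u=0$.

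Finally, the sequence $w_0=f$, $w_{k+1}=f+\bar\lambda Aw_k^q$ is nondecreasing and stays below every solution. By compactness it converges to a solution $w\le1$. The solution of index $2$ is somewhere less than $1$, so $w\ne1$. Thus $w$ is a further solution, of index $1$. ∎

The dilation used in Lemma 3 is not special to the kernel $s/(s+t)$. We combine it with the sliding method and the maximum principle for sets of small measure, in the manner of Berestycki and Nirenberg [4].

**Theorem 4.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, bounded, nondecreasing, and strictly increasing on $[0,1]$, with $\omega(0)=0$. Assume that $z\mapsto\log\omega(e^z)$ is concave. Let $G:[0,1]\times[0,\infty)\to[0,\infty)$ be continuous and nondecreasing in each variable, and let $G(t,\cdot)$ be strictly convex for $t>0$. Then the equation*

$$v(s)=\int_0^1\omega(s/t)\,G(t,v(t))\,dt \tag{16}$$

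*has at most two nonnegative continuous solutions, and any two of them are pointwise ordered.*

*Proof.* We use the following principle twice. Let $g_c\in X$ depend continuously on a parameter $c$ in an interval, and write $g^+=\max\{g,0\}$. Suppose that

(a) $g_c^+\le C\int_0^1g_c^+$, with $C$ independent of $c$;

(b) $g_c\le0$ implies $g_c<0$ on $(0,1]$.

If $g_c\le0$ for one $c$, then $g_c\le 0$ for all $c$. Indeed, the set of such $c$ is closed. Near one of its points, (b) shows that $\{g_c>0\}$ has measure less than $1/C$, and then (a) forces $g_c^+=0$. So the set is also open.

Put $\alpha(s)=\omega(s)/\omega(1)$ and $k(s,t)=\omega(s/t)-\alpha(s)\omega(1/t)$. For $0<s\le1$, the concavity assumption makes $\omega(sy)/\omega(y)$ nondecreasing in $y>0$. Hence $k(s,t)\ge0$ for $t\le1$ and $k(s,t)\le0$ for $t\ge1$. By convexity and monotonicity, $G(t,\cdot)$ is strictly increasing for $t>0$, and it is Lipschitz on bounded sets uniformly in $t$.

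Let $v$ and $w$ be nonzero nonnegative solutions of (16) with $v(1)\le w(1)$. Both are positive on $(0,1]$ and vanish at $0$. Let $0<\theta<1$. Since $\omega(\theta/t)<\omega(1/t)$ for $\theta<t\le1$, we have $v(\theta)<v(1)$. The computation that led to (9) gives

$$v(\theta s)\le v(\theta)\alpha(s)+\int_0^1k(s,t)G(t,v(\theta t))\,dt ,$$

whereas

$$w(s)=w(1)\alpha(s)+\int_0^1k(s,t)G(t,w(t))\,dt .$$

Subtraction shows that $g_\theta(s)=v(\theta s)-w(s)$ satisfies (a) and (b). Both conditions also hold for $g_0=-w\le0$. Hence $g_\theta\le0$ for all $\theta\in[0,1)$, and so $v\le w$. Thus any two nonnegative solutions are ordered.

Suppose that $v_1\le v_2\le v_3$ are three distinct nonnegative solutions. By (16), the differences $d_1=v_2-v_1$ and $d_2=v_3-v_2$ are positive on $(0,1]$. They satisfy

$$d_i(s)=\int_0^1\omega(s/t)V_i(t)d_i(t)\,dt,$$

where the $V_i$ are bounded difference quotients of $G$. Strict convexity gives $0\le V_1<V_2$ on $(0,1]$. For $c\ge0$, the function $g_c=cd_1-d_2$ satisfies

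$$g_c(s)=\int_0^1\omega(s/t)V_1g_c\,dt-\int_0^1\omega(s/t)(V_2-V_1)d_2\,dt .$$

This gives (a) and (b), and $g_0\le0$. Hence $cd_1\le d_2$ for all $c\ge0$, which is impossible. ∎

The kernel of (3) corresponds to $\omega(y)=y/(1+y)$. Theorem 4 therefore applies to it with, for instance, $G=\lambda e^v$. For $\omega(y)=\min\{y,1\}$ and $G(t,v)=\lambda t\,g(v)$, equation (16) is the problem $-v''=\lambda g(v)$, $v(0)=v'(1)=0$. So Theorem 4 contains Laetsch's bound [10] in the case of a positive, increasing and strictly convex $g$.

## 6. Numerical results

**Example 1.** Take $f=1$, $p=1/5$ and $\lambda=1/4$, as in Example 2 of [12]. With $c=\log2$, we have

$$\ell(1)=c,\quad\ell(a)=2c-1,\quad\ell(b)=1-c,\quad\ell(a^2)=4c-\tfrac52,\quad\ell(ab)=\tfrac32-2c,\quad\ell(b^2)=c-\tfrac12 .$$

For $\rho,\sigma\ge0$, convexity gives $(1+\rho a+\sigma b)^q\le h:=(1+\rho)^qa+(1+\sigma)^qb$. If $\lambda\ell(bh)\le\sigma$, then $v_n(\rho)\le\rho a+\sigma b$ for all $n$, by induction. If also $\lambda\ell(h)<\rho$, then $\Theta(\rho)<0$. Both inequalities hold in each row of the following table.

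| $\lambda$ | $\rho$ | $\sigma$ | $\lambda\ell(bh)$ | $\lambda\ell(h)$ |
|---|---|---|---|---|
| 0.25 | 0.26 | 0.11 | < 0.109 | < 0.258 |
| 0.25 | 4 | 1.3 | < 1.283 | < 3.811 |
| 0.41 | 1.2 | 0.45 | < 0.444 | < 1.183 |

In the other direction, Jensen's inequality gives

$$\Theta(\rho)+\rho\ge\lambda c\left(\frac{\ell((1+\rho a)^2)}{c}\right)^{q/2}\ge\lambda c\left(1+\frac{\rho\,\ell(a)}{c}\right)^q .$$

For $\lambda=1/4$, the middle term exceeds $0.224$ at $\rho=0.22$ and exceeds $7.32$ at $\rho=7.3$. The last term shows that $\lambda^*\ell(a)\le(q-1)^{q-1}/q^q$. Consequently,

$$0.41<\lambda^*<0.57,\qquad\text{and for }\lambda=\tfrac14,\qquad0.22<\rho_-<0.26,\qquad4<\rho_+<7.3 .$$

So the solution studied in [12] lies within distance $0.26$ of $x_0=1$, and it is the only zero of (3) within distance $4$. The best corresponding radii reported in [12] are $0.377703$ and $1.175$. There is exactly one other solution, and no theorem can give a uniqueness radius of $7.3$ about this point.

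**Example 2.** On the functions $1$ and $\sqrt t$, the quadratic form of $S_1$ has diagonal entries $2-\pi/2$ and $\frac23(1-\log2)$, and off-diagonal entry $\frac25(3-\pi/2-\log2)$. The determinant of this matrix exceeds $0.001116$, and the Gram determinant of the two functions is $1/18$. The min-max principle gives $\kappa_1\kappa_2>0.02$. The Hilbert–Schmidt norm gives $\kappa_1\le(\log2-\frac12)^{1/2}<0.44$. Hence $\kappa_2>0.045$.

Since $16\cdot\frac75\cdot0.045>1$, Theorem 3 applies with $N=2$. For $\lambda=7/5$ and $f(s)=1-\frac75s\log(1+1/s)$, it gives at least three solutions whenever $p\ge14$.

## 7. Conclusions

For $\lambda>0$ and nonzero $f\ge0$, the operator (3) has two zeros, one zero or none, according as $\lambda$ is below, at or above a critical value. This holds for all $p\in(0,1]$, and for all $p>0$ if $f$ is nondecreasing. Below the critical value, the recurrence relations (12) converge to the exact existence and uniqueness radii about $f$, and they supply starting points for the Super-Halley method at both solutions. For general nonnegative $f$, the bound of two solutions fails for every $p\ge14$. We have not determined the exponent between $1$ and $14$ at which it first fails.
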